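# Flow metrics between point sets with locally compact weights: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramon and Bruynooghe used minimum cost flows to define a polynomial time computable metric between weighted point sets. The construction extends to weights in any normed abelian group. It then covers points of several kinds, multiplicities modulo $m$, and costs that grow less than linearly with the weight, as in branched transport.

We determine for which locally compact groups this metric is tractable. If the group is an $\ell_1$-sum of a finite-dimensional normed space and scaled copies of $\mathbb Z$ and $\mathbb Z_2$, the metric on a finite space reduces to flows, matchings and one convex program. Every other locally compact group has a finite set of weights for which, unless P = NP, there is no polynomial time approximation scheme on finite metric spaces and no fully polynomial one in the Euclidean plane. We also prove a variant for discrete weights with a monotone norm and no subtraction.

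## 1 Introduction

A natural way to compare two sets of points is to ask what it costs to move one onto the other. When points carry weights, the answer depends on how weights add up and on what it costs to move a given weight over a unit distance. Both are described by a normed group:

**Definition 1 (normed group).** *A normed group is an abelian group $G$ with a function $|\cdot|:G\to[0,\infty)$ such that for all $g,h\in G$:*

1. $|g|=0\Leftrightarrow g=0$,
2. $|-g|=|g|$,
3. $|g+h|\le |g|+|h|$.

Each normed group gives a flow metric between weighted point sets. Our question is for which groups this metric can be computed in polynomial time.

The groups $\mathbb Z$ and $\mathbb R$ give the matching metric and the netflow distance of Ramon and Bruynooghe [18]. Other groups occur in network design [9], branched transport [21], transport of several materials [14, 19] and geometric measure theory [7]. They are also suggested by a weakness noted in [18]: a large difference in cardinality dominates the matching metric. One would like ten coinciding points to cost less than ten times one point.

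Algorithms and hardness results are known for particular groups. In this paper we classify all locally compact groups, with all their norms. The only tractable building blocks are integer flows, matchings and flows in a vector space. Any locally compact group that is not an $\ell_1$-sum of the corresponding groups gives a metric that is NP-hard to approximate within some constant factor, and NP-hard to compute for points in the plane. This includes every nonlinear, nondecreasing, subadditive cost on real weights. The main step is a structure theorem: a locally compact normed group either is such a sum or contains three or four weights that can only cancel all at once.

Section 2 collects the results that we cite. Section 3 defines the metric and reviews its known instances. The dichotomy is stated in section 4. Section 5 gives the reductions and section 6 proves the structure theorem. Section 7 treats weights without subtraction, which include ordinary sets. Section 8 applies the results, and section 9 is a summary.

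## 2 Preliminaries

A normed group is a metric space with distance $|g-h|$. It is *locally compact* iff some closed ball of positive radius is compact. Such a group is complete. Examples are $\mathbb R^k$, tori, the $p$-adic numbers, and every group whose nonzero norms are bounded away from $0$.

**Definition 2 ($\ell_1$-sum).** *The $\ell_1$-sum of normed groups $G_i$ ($i\in I$) is the group of all families $(g_i)$ with $\sum_i|g_i|<\infty$, normed by this sum.*

**Definition 3 (split group).** *A normed group is split iff it is isometrically isomorphic to the $\ell_1$-sum of a finite-dimensional real normed space $E$, copies of $\mathbb Z$ with norms $c_i|n|$, and copies of $\mathbb Z_2$ whose nonzero elements have norms $c_i$. Here $c_i>0$, and any of the three kinds of summand may be absent.*

The following facts are classical.

**Theorem 1.**

1. *If in a complete metric space any two distinct points $x,y$ have a third point $z$ with $d(x,z)+d(z,y)=d(x,y)$, then any two points are joined by a geodesic, i.e. a path whose length is their distance [15]. If the space is also locally compact, all its closed balls are compact [3].*
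2. *A connected locally compact abelian group is topologically isomorphic to $\mathbb R^n\times K$ with $K$ compact. Its continuous homomorphisms to $\mathbb R/\mathbb Z$ separate points [12].*

**Definition 4 (triple system).** *A triple system consists of three disjoint classes of $q$ elements and a set of triples with one element from each class, such that every element lies in one, two or three triples. A matching is a set of disjoint triples. It is perfect iff it covers all elements. The system is planar iff the incidence graph of elements and triples is planar.*

**Theorem 2.**

1. *For some $\theta>0$ it is NP-hard to distinguish triple systems with a perfect matching from those in which every matching has at most $(1-\theta)q$ triples [17].*
2. *It is NP-complete to decide whether a planar triple system has a perfect matching [4].*
3. *A planar graph of maximum degree four can be drawn in polynomial time in a square grid of polynomial size, with vertices at grid points and edges as internally disjoint grid paths that avoid the other vertices [20].*

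## 3 Distances between weighted sets of points

Let $(X,d)$ be a metric space with $d\le M$, where $M>0$. We add a point $*$ at distance $M/2$ from all others and call the result $X^*$. As in [18], $M/2$ is the penalty for unmatched weight.

**Definition 5 (weighted set, flow).** *A weighted set is a finitely supported function $A:X\to G$. Given weighted sets $A$ and $B$, the charge of $x\in X$ is $b(x)=A(x)-B(x)$, and $b(*)=-\sum_{x\in X}b(x)$. A flow from $A$ to $B$ is a finitely supported function $f:X^*\times X^*\to G$ with*
$$f(x,x)=0,\qquad f(y,x)=-f(x,y),\qquad \sum_y f(x,y)=b(x).$$

**Definition 6 (flow distance).** *The cost of a flow is $\sum|f(x,y)|\,d(x,y)$, summed over unordered pairs. The flow distance $d^G(A,B)$ is the infimum of the costs of the flows from $A$ to $B$.*

We use two operations on flows. First, $f(x,y)$ can be *rerouted* along a shortest path from $x$ to $y$ without increasing the cost. Second, a map $\pi$ into another space gives an *image flow*, whose value on $(u,v)$, $u\ne v$, is the sum of the $f(x,y)$ with $\pi x=u$ and $\pi y=v$. Its charges are the sums of the charges over the fibres of $\pi$. Its cost is at most $\sum|f(x,y)|\,d(\pi x,\pi y)$.

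The next lemma is the usual moat bound for matchings (see [13]).

**Lemma 1.** *Suppose that no point other than $x$ has nonzero charge in the open ball of radius $r$ around $x$. Let $\varphi(y)=\min\{d(x,y),r\}$. Then every flow satisfies*
$$\sum|f(y,z)|\,|\varphi(y)-\varphi(z)|\ge r\,|b(x)|.$$

PROOF: For $0<s<r$, the values on the pairs leaving $\{y:d(x,y)<s\}$ add up to $b(x)$. So their norms add up to at least $|b(x)|$. Integrate over $s$. □

Write $g\cdot x$ for the single point $x$ with weight $g$.

**Proposition 1.** *The flow distance is the largest metric $D$ on weighted sets such that*
$$D(A+C,B+C)=D(A,B),\quad D(g\cdot x,g\cdot y)=|g|\,d(x,y),\quad D(g\cdot x,0)=|g|M/2.$$

PROOF: Negating and adding flows gives symmetry and the triangle inequality. The first identity holds by definition. Lemma 1 gives positivity and shows that the direct flow is optimal in the other two identities. Finally, carry out a flow one pair at a time. For any such $D$, the triangle inequality then bounds $D(A,B)$ by the cost of the flow. □

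Several known distances are instances of this scheme.

*Matching and netflow distance.* For $G=\mathbb R$, a flow decomposes into paths and cycles. Dropping the cycles and shortening the paths shows that, for nonnegative weights, $d^{\mathbb R}$ is the netflow distance of [18]. For unit weights, $d^{\mathbb Z}$ is the matching metric of [18].

*Parity.* For $G=\mathbb Z_2$, a flow is a $T$-join, and the distance is the cost of a minimum perfect matching of the charged points [5].

*Vector weights.* For a normed space one obtains vector-valued transport, which is a convex problem [19].

*Concave costs.* The norm $|x|^\alpha$ on $\mathbb R$, $0<\alpha<1$, gives the problem of Gilbert [9] and Xia [21]. The limit case $\alpha=0$ contains the Steiner tree problem, which is NP-hard in the plane [8] and APX-hard in general [2]. Network flow with concave costs is also known to be NP-hard [11]. We know of no earlier hardness proof in the plane that covers all nonlinear concave costs.

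*General groups.* Flows are polyhedral chains with coefficients in $G$, as in [7, 14]. The work closest to our structure theorem is that of Petrache and Züst [16]. They classify the finitely generated groups and the finite-dimensional normed spaces for which optimal transport does not branch. Indecomposable elements and $\ell_1$-sums of $\mathbb Z$ and $\mathbb Z_2$ play a similar role there. Tractability is a different property, since optimal vector-valued flows may well branch.

## 4 The dichotomy

Fix $G$ and a finite set $W\subseteq G$. An input consists of a finite metric space with rational distances, a rational $M$, and two weighted sets whose nonzero weights lie in $W$.

**Theorem 3.** *Let $G$ be locally compact and split, and let $W\subseteq G$ be finite. Then $d^G$ is a fixed positive linear combination of the values of finitely many minimum cost flow problems, finitely many minimum perfect matching problems and one convex program, all of polynomial size.*

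*If the coefficients of this combination, the coordinates of $W$ in $E$ and the norm of $E$ can be evaluated to $k$ binary places in polynomial time, then so can $d^G$. If these numbers are rational and the unit ball of $E$ is a rational polytope, $d^G$ is computable exactly in polynomial time.*

PROOF: The constraints and the cost of a flow separate over the summands. Hence $d^G$ is the sum of the flow distances in the summands.

Let the closed ball of radius $r$ be compact. Only finitely many summands $\mathbb Z$ have $c_i\le r$, since each of them contains an element with norm in $[r/2,r]$, and these elements are at least $r$ apart. So $W$ has nonzero coordinates in only finitely many summands $\mathbb Z$. The summands $\mathbb Z_2$ induce only finitely many different maps $W\to\mathbb Z_2$, and we combine those that induce the same map. This leaves finitely many terms $d^{\mathbb Z}$ and $d^{\mathbb Z_2}$, which are flow and matching problems.

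For the term $d^E$, eliminate the values $f(x,*)$ with the conservation equations. What remains is to minimise a Lipschitz convex function. The flow that sends all charges to $*$ bounds the optimum and hence the size of an optimal solution. The ellipsoid method therefore applies [10]. For a polyhedral norm the problem is a linear program. □

The converse is our main result. It follows from theorems 5, 6 and 8 below.

**Theorem 4.** *Let $G$ be locally compact and not split. There are a set $W\subseteq G$ of at most ten weights and a constant $\gamma>1$ such that, unless P = NP:*

1. *no polynomial time algorithm approximates $d^G$ within a factor $\gamma$ on finite metric spaces;*
2. *no algorithm approximates $d^G$ within a factor $1+\delta$, in time polynomial in the input size and $1/\delta$, for rational points in the unit square with the Euclidean distance and $M=2$.*

*Part 2 holds whether $X$ is the whole square or only the given points. It also holds for every $\ell_p$ distance, $1\le p\le\infty$.*

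## 5 Hardness from a rigid quadruple

**Definition 7 (rigid quadruple).** *Let $g_1+g_2+g_3+g_4=0$ and $\eta=\frac1{10}\min\{|g_1|,|g_2|,|g_3+g_4|\}$. The quadruple is rigid iff $\eta>0$ and there is an $\varepsilon>0$ such that all $h_1,\dots,h_4\in G$ with*
$$|h_i|+|g_i-h_i|\le|g_i|+\varepsilon\quad(i=1,\dots,4),\qquad |h_1+h_2+h_3+h_4|\le\varepsilon \tag{1}$$
*satisfy $\max_i|h_i|\le\eta$ or $\max_i|g_i-h_i|\le\eta$.*

We allow $g_4=0$. In this section we fix a rigid quadruple, take $\varepsilon\le\eta/3$, and let $W$ consist of $\pm g_1,\dots,\pm g_4$ and $\pm(g_3+g_4)$.

**Definition 8 (network of a triple system).** *The network is a bipartite graph on terminals and hubs. Each element is a terminal, with charge $g_1$, $g_2$ or $g_3+g_4$ according to its class. For each triple $(x,y,z)$ we add:*

- *terminals $p$ and $p'$, with charges $g_3$ and $g_4$;*
- *a hub $\tau$ with charge $0$, adjacent to $x,y,p,p'$;*
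- *a hub $\sigma$ with charge $-(g_3+g_4)$, adjacent to $z,p,p'$.*

*The vertices $x,y,z,p,p',\tau,\sigma$ form the gadget of the triple. The metric is the graph distance truncated at $M=4$. We let $A$ be the charge function, $B=0$, and $S=\sum|b(v)|$, summed over the terminals.*

The total charge is $0$. Given a perfect matching, let $x,y,p,p'$ send their charges to $\tau$ and let $z$ send its charge to $\sigma$ in each chosen triple. In the other triples let $p,p'$ send their charges to $\sigma$. This is a flow of cost $S$ in which every terminal sends its whole charge to one hub.

**Lemma 2.** *If the network has a flow of cost at most $S+\xi$, then the triple system has a matching that leaves at most $63\xi/\varepsilon$ elements uncovered.*

PROOF: After rerouting, the flow uses only edges of the graph, of length $1$, and pairs $(v,*)$, of length $2$. Put $\lambda(v)=|f(v,*)|$. For a terminal $v$ put
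$$e(v)=\sum_u|f(v,u)|-|b(v)|\ge0,$$
where the sum includes $u=*$. For a hub put $e(v)=0$. Every edge has exactly one terminal, so the cost is at least $S+\sum_v(e(v)+\lambda(v))$. Call $v$ *bad* if $e(v)+\lambda(v)>\varepsilon$. At most $\xi/\varepsilon$ vertices are bad.

Consider a gadget without bad vertices. Let $h_1,\dots,h_4$ be the values sent from $x,y,p,p'$ to $\tau$. They satisfy (1), because $g_i-h_i$ is the sum of the other values leaving the terminal and $|\sum h_i|=\lambda(\tau)$. Call the triple *off* if $\max|h_i|\le\eta$, and *on* otherwise. Conservation at $p,p',\sigma$ gives
$$f(z,\sigma)=h_3+h_4+f(p,*)+f(p',*)+f(\sigma,*).$$
Since $2\eta+3\varepsilon\le3\eta$, each element $v$ of the triple sends into the gadget a value within $3\eta$ of $0$ if the triple is off, and within $3\eta$ of $b(v)$ if it is on.

Call an element *clean* if none of its gadgets contains a bad vertex. A clean element $v$ lies in exactly one triple that is on. Indeed, with none we would have $|b(v)|\le9\eta+\varepsilon$. With two we would have $2(|b(v)|-3\eta)\le|b(v)|+\varepsilon$. Both contradict $|b(v)|\ge10\eta$.

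The triples that are on and have only clean elements thus form a matching. An uncovered element is unclean or shares a triple with an unclean element. Each bad vertex makes at most nine elements unclean, and each element shares a triple with at most six others. □

**Theorem 5.** *If $G$ has a rigid quadruple, then part 1 of theorem 4 holds for $G$.*

PROOF: Apply definition 8 to the systems of theorem 2(1). Then $S=\Theta(q)$. With a perfect matching the distance is at most $S$. In the other case it is at least $S+\varepsilon\theta q/21$ by lemma 2. Fixed rational approximations of the norms of the weights suffice to separate the two cases. □

To move the network into the plane we replace its edges by rows of points. Such rows are a standard device in geometric reductions (see [8]). The lower bound must allow for weights that split into arbitrarily small pieces and travel anywhere.

**Theorem 6.** *If $G$ has a rigid quadruple, then part 2 of theorem 4 holds for $G$.*

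PROOF: The network of a planar triple system is planar and has maximum degree four. Draw it in a grid and enlarge the drawing by a factor $4\Lambda$, where $\Lambda\ge7$ is an odd integer chosen below. Put $\rho=\Lambda/3$. We compute in these units and shrink the picture into the unit square at the end.

*The instance.* Every vertex keeps its charge. From each edge remove the last stretch of length $\Lambda$ before its terminal $v$. What remains is a *wire* of odd length $\ell$. At distances $1,2,\dots,\ell-1$ from the hub along the wire, place points with charges
$$b(v),\,-b(v),\,\dots,\,b(v),\,-b(v).$$
A hub together with its wires is a *spider*. In every $\ell_p$ distance, different spiders are at least $\Lambda$ apart. A terminal is at distance at least $\Lambda$ from the spiders of adjacent hubs, and at least $4\Lambda$ from all other spiders and terminals. Let $S_0$ be half the sum of the norms of the charges of all wire points, and put
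$$T=S_0+(\Lambda+1)S.$$

*A perfect matching gives cost $T$.* Start from the flow described after definition 8. On an unused wire, pair the points as $(1,2),(3,4),\dots$. On a used wire, send $b(v)$ from $v$ to point $\ell-1$ and from point $1$ to the hub, and pair the others as $(2,3),(4,5),\dots$. The second pattern costs $(\Lambda+1)|b(v)|$ more than the first. The total is $T$, and only the given points are used.

*Cost at most $T+1$ gives a perfect matching.* Take such a flow, with arbitrary points of the square allowed. Since $b(*)=0$, we may map $*$ to the centre of the square, which increases no length. The flow now consists of straight segments.

Place a *small ball* of radius $1/2$ around each wire point. Around each terminal place a *large ball* of radius $\Lambda$ and an *inner ball* of radius $\Lambda-\rho$. All balls are open, and the small and large ones are pairwise disjoint. Subdivide the segments so that each has length at most $1$ and, apart from its endpoints, lies inside or outside each ball.

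Let $R$ be the cost of the segments in large balls but outside inner balls. Let $Q$ be the cost of the segments outside all balls. By lemma 1, the small balls contain cost at least $S_0$, the inner balls at least $(\Lambda-\rho)S$, and the large balls at least $\Lambda S$. Therefore
$$R+Q\le(\rho+1)S+1,\qquad Q\le S+1. \tag{2}$$

For $1<s<\rho$ define a map $\pi_s$ from the square to the network:

- a point at distance less than $s$ from a spider goes to its hub;
- any other point at distance less than $\Lambda+s$ from a terminal goes to that terminal;
- all remaining points go to $*$.

The charges on each wire cancel, so the image is a flow for the network of definition 8. Say that a segment is *cut* if its endpoints have different images.

Segments in small or inner balls are never cut. Any segment comes within distance $\rho$ of at most one spider and within $\Lambda+\rho$ of at most one terminal. So a segment of length $l$ counted in $R$ is cut for a set of $s$ of measure at most $l$. Its endpoints then go to a terminal and an adjacent hub, at distance $1$. A segment counted in $Q$ is cut for a set of measure at most $2l$, and the images are at distance at most $4$. By (2), the average over $s$ of the cost of the image flow is at most
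$$\frac{R+8Q}{\rho-1}\le S+\frac{9S+8}{\rho-1}.$$
Choose $\Lambda=O(q)$ so that the last fraction is less than $\varepsilon/63$. Lemma 2 then gives a perfect matching.

The distance is thus at most $T$ or at least $T+1$, and $T$ is polynomially bounded. An approximation scheme as in theorem 4(2) would find the distance within $1/10$ in polynomial time. It would also find $T$ within $1/10$, because $|g|=d^G(g\cdot x,0)$ when $M=2$. By theorem 2(2), this gives P = NP. □

## 6 Groups without rigid quadruples

**Definition 9 (part, atom).** *An element $h$ is a part of $g$, written $h\preceq g$, iff $|h|+|g-h|=|g|$. An atom is a nonzero element $a$ whose only parts are $0$ and $a$.*

By the triangle inequality $\preceq$ is transitive. If $h\preceq g$, then $g-h\preceq g$, and $|h|<|g|$ unless $h=g$. The negative of an atom is an atom.

**Definition 10 (indivisible quadruple).** *A part of a quadruple $(g_i)$ with sum $0$ is a quadruple $(h_i)$ with sum $0$ and $h_i\preceq g_i$ for all $i$. The quadruple is indivisible iff at least three entries are nonzero and its only parts are zero and itself.*

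We first work in groups where certain minima are attained.

**Definition 11 (saturated group).** *A form is an integer combination of finitely many unknowns plus a constant in the group. A normed group $H$ is saturated iff the following holds for all forms $L_1,\dots,L_m$ in $k$ unknowns. If $h^{(j)}$ is a bounded sequence in $H^k$ and $|L_i(h^{(j)})|\to v_i$ for all $i$, then some $h\in H^k$ has $|L_i(h)|=v_i$ for all $i$.*

A group whose closed balls are all compact is saturated. In lemmas 3 to 5, $H$ is a saturated, locally compact group without indivisible quadruples.

**Lemma 3.** *Let $a$ be an atom and $g,g'\in H$. Then:*

1. *$a\preceq g+a$ or $-a\preceq g$;*
2. *if $a\preceq g+g'$, then $a\preceq g$ or $a\preceq g'$.*

PROOF: We first show that $a=g_1+g_2+g_3$ implies $a\preceq g_i$ for some $i$. Among the triples with $h_i\preceq g_i$ and $h_1+h_2+h_3=a$, choose one that minimises $\sum|h_i|$. It exists by saturation.

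Consider a part of $(h_1,h_2,h_3,-a)$. Its last entry is $-a$ or $0$. In the first case it is the whole quadruple, by minimality. In the second case its complement is a part with last entry $-a$, so the part is zero. As the quadruple is not indivisible, it has at most two nonzero entries. Hence some $h_i$ equals $a$.

For statement 1, apply this to $a=(g+a)+(-g)+0$. For statement 2, put $s=g+g'$ and apply it to $a=g+g'+(a-s)$. The case $a\preceq a-s$ would mean $|a-s|=|a|+|s|$, whereas $a\preceq s$ gives $|a-s|=|s|-|a|$. □

**Lemma 4.** *The elements that have no atom as a part form a closed subgroup $H_0$. The group $H$ is the $\ell_1$-sum of $H_0$ and scaled copies of $\mathbb Z$ and $\mathbb Z_2$.*

PROOF: For an atom $a$, let $H_a$ be the set of elements that have neither $a$ nor $-a$ as a part. It is a subgroup by lemma 3(2). Subtracting a part $\pm a$ lowers the norm by $|a|$, so $H=\langle a\rangle+H_a$.

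Let $g\in H_a$. If $2a=0$, lemma 3(1) gives $|g+a|=|g|+|a|$. If $2a\ne0$, then $-a$ is not a part of $a$. By lemma 3(2) it is not a part of $g+na$ for any $n\ge0$. Lemma 3(1) then gives $|g+(n+1)a|=|g+na|+|a|$. The same holds with $-a$ in place of $a$, so
$$|g+na|=|g|+|n|\,|a|\qquad(n\in\mathbb Z).$$
In both cases $H$ is the $\ell_1$-sum of $H_a$ and $\langle a\rangle$, and $\langle a\rangle$ is a scaled copy of $\mathbb Z_2$ or $\mathbb Z$. Let $P_a$ be the projection onto $\langle a\rangle$. It is continuous, so $H_0=\bigcap_aH_a$ is a closed subgroup.

Choose one atom from each set $\{a,-a\}$. Each $P_a$ vanishes on the other chosen atoms. By induction, for every finite set $J$ of chosen atoms,
$$|g|=\sum_{a\in J}|P_ag|+\Big|g-\sum_{a\in J}P_ag\Big|.$$
Since $H$ is complete, $\sum_aP_ag$ converges. The remainder $g_0=g-\sum_aP_ag$ lies in $H_0$, and $|g|=\sum_a|P_ag|+|g_0|$. By completeness again, every summable family of coordinates occurs. □

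**Lemma 5.** *$H_0$ is a finite-dimensional normed space.*

PROOF: Parts of elements of $H_0$ lie in $H_0$, and $H_0$ contains no atom. By theorem 1(1), $H_0$ has geodesics and compact closed balls. By theorem 1(2), it is topologically $\mathbb R^n\times K$ with $K$ compact.

*The factor $K$ is trivial.* Otherwise take a continuous homomorphism $\chi:H_0\to\mathbb R/\mathbb Z$ that is nonzero on $K$. For a path $\Gamma$, let $w(\Gamma)$ be the increment of a continuous real lift of $\chi\circ\Gamma$. This number is additive under concatenation, invariant under translation, and an integer for closed paths.

Suppose $w$ vanished on all closed paths of finite length. Then its value on a geodesic from $0$ to $g$ would define a homomorphism $H_0\to\mathbb R$ that lifts $\chi$. This homomorphism is continuous, because short geodesics from $0$ stay where $\chi$ is near $0$. It would therefore vanish on the compact group $K$, a contradiction.

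So some closed path of finite length has $w\ne0$. Translate all such paths to start at $0$. Under uniform convergence $w$ is continuous and length is lower semicontinuous. By the Arzelà–Ascoli theorem there is a shortest such path, of length $L>0$. Cut it into three arcs of length $L/3$, with increments $g_1,g_2,g_3$.

Let $(h_1,h_2,h_3,0)$ be any part of $(g_1,g_2,g_3,0)$. Replace arc $i$ by a geodesic with increment $h_i$ followed by one with increment $g_i-h_i$. The new arc has length $|g_i|\le L/3$. It has the same value of $w$ as the old arc, because together they form a closed path shorter than $L$.

Now translate the six geodesics to form two closed paths, one with increments $h_i$ and one with increments $g_i-h_i$. Their lengths add up to $\sum|g_i|\le L$, and their values of $w$ have a nonzero sum. So one has length $L$ and the other has length $0$. It follows that every $|g_i|$ equals $L/3$, and that the part is zero or the whole. Hence $(g_1,g_2,g_3,0)$ is indivisible, a contradiction.

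*The norm is homogeneous.* For invariant geodesic metrics on $\mathbb R^n$ this is known (see [1]). We include a proof by Shapley–Folkman rounding. Let $0\le t\le1$, and cut a geodesic from $0$ to $g$ into $N$ increments $v_j$ of norm $|g|/N$. The polytope
$$\Big\{x\in[0,1]^N:\ \sum x_jv_j=tg,\ \sum x_j=tN\Big\}$$
contains $(t,\dots,t)$. So it has a vertex, and a vertex has at most $n+1$ fractional coordinates. Rounding these down gives a sum of increments with norm at most $t|g|$. As $N\to\infty$ the $v_j$ tend to $0$ uniformly, so these sums tend to $tg$. Thus $|tg|\le t|g|$.

The same bound for $1-t$ and the triangle inequality force equality. Hence $|tg|=|t|\,|g|$ for all real $t$. □

Lemmas 4 and 5 together give:

**Theorem 7.** *A saturated, locally compact normed group without indivisible quadruples is split.*

The standard ultrapower construction removes the assumption of saturation.

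**Theorem 8.** *A locally compact normed group without rigid quadruples is split.*

PROOF: Let $G$ be such a group, with compact closed ball of radius $r$. Fix a free ultrafilter $\omega$ on the positive integers. Let $H$ be the group of bounded sequences $(y_n)$ in $G$, with norm $\lim_\omega|y_n|$, modulo the sequences of norm $0$. Constant sequences embed $G$ in $H$. A sequence of norm less than $r$ converges along $\omega$ to an element of $G$. So $H$ is locally compact, and $G$ is an open and closed subgroup containing the open ball of radius $r$.

*$H$ is saturated.* Take forms $L_i$, a sequence $h^{(j)}$ and limits $v_i$ as in definition 11. After passing to a subsequence, we may include the unknowns themselves among the forms. Representing the constants by sequences gives forms $L_i^{(n)}$ over $G$. Put
$$\Phi_n(y)=\max_i\big|\,|L_i^{(n)}(y)|-v_i\big|$$
and choose $y_n\in G^k$ with $\Phi_n(y_n)\le\inf\Phi_n+1/n$. Comparison with $y=0$ shows that $(y_n)$ is bounded. Comparison with representatives of each $h^{(j)}$ shows that $\lim_\omega\Phi_n(y_n)=0$. So $(y_n)$ attains the limits.

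*$H$ has no indivisible quadruple.* Suppose $(g_i)$ is one, ordered so that $g_1,g_2,g_3\ne0$. Then $g_3+g_4\ne0$, since otherwise $(g_1,g_2,0,0)$ would be a part. Represent it by quadruples $(g_i^{(n)})$ in $G$ with sum $0$. Their numbers $\eta_n$ from definition 7 have a limit $\eta>0$ along $\omega$.

None of these quadruples is rigid. So whenever $\eta_n>0$ there are $h_i^{(n)}$ satisfying (1) with $\varepsilon=1/n$ and
$$\max_i|h_i^{(n)}|>\eta_n,\qquad\max_i|g_i^{(n)}-h_i^{(n)}|>\eta_n.$$
These bounded sequences define a part of $(g_i)$ that is neither zero nor the whole, a contradiction.

By theorem 7, $H$ is split. It remains to pass back to $G$.

*If $g\in G$, every part of $g$ in $H$ lies in $G$.* In an $\ell_1$-sum, each coordinate of a part of $g$ has norm at most that of the same coordinate of $g$. So the parts of $g$ form a totally bounded set.

Suppose a part $h=(h_n)$ is not in $G$. It is then at distance at least $r$ from every element of $G$. We can therefore choose $y_1,y_2,\dots$ one by one among the $h_n$, pairwise at least $r/2$ apart, with $|y_j|+|g-y_j|\to|g|$. The shifted sequences $(y_{n+m})_n$, $m=0,1,\dots$, are infinitely many parts of $g$ that are pairwise at least $r/2$ apart. This contradicts total boundedness.

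The open and closed subgroup $G$ contains the connected summand $E$ of $H$. If $g\in G$ has a nonzero coordinate in a cyclic summand, then a generator of that summand is a part of $g$ and so lies in $G$. Since $G$ is closed, it is the $\ell_1$-sum of $E$ and these cyclic summands. □

This completes the proof of theorem 4.

*Example 1.* Local compactness cannot be dropped. Take the measurable subsets of $[0,1]$ modulo null sets, with symmetric difference as addition and measure as norm. This group has no atoms and is not a real vector space, so it is not split. Yet a finite set of weights cuts $[0,1]$ into finitely many cells, and the flow problem separates into one matching problem per cell.

## 7 Weights without subtraction

In an ordinary set, two points that meet become one. No group describes this. Eiter and Mannila [6] obtain a metric in which points may merge and split as the metric infimum of their link measure, and they show that it is NP-hard. This too is one side of a dichotomy.

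**Definition 12 (discrete positive monoid).** *A discrete positive monoid is a commutative monoid $P$ with a function $|\cdot|:P\to[0,\infty)$ that vanishes exactly at $0$, satisfies $|s|\le|s+t|\le|s|+|t|$, and has only finitely many elements below any bound.*

A *move* replaces a weight $s+t$ at $x$ by $s$ and adds $t$ to the weight at $y$. Its cost is $|t|\,d(x,y)$. The point $*$ supplies and absorbs any weight. Let $d^P(A,B)$ be the least cost of a sequence of moves from $A$ to $B$. Moves are reversible, so this is a metric for every finite $X$. The monoid $\mathbb N$ gives the matching metric on multisets. The monoid $\{0,1\}$ with $1+1=1$ gives ordinary sets.

**Theorem 9.** *Let $P$ be a discrete positive monoid. If $P$ is a direct sum of copies of $\mathbb N$ with norm $\sum c_in_i$, then $d^P$ is the corresponding weighted sum of matching metrics. Otherwise there is a finite set of weights for which $d^P$ is NP-hard to approximate within some constant factor greater than $1$ on finite metric spaces.*

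PROOF: The first statement holds because moves separate over the coordinates.

Call $a\ne0$ an atom if $a=s+t$ and $|a|=|s|+|t|$ imply $s=0$ or $t=0$. By induction on the norm, every element is a sum of atoms whose norms add up to its norm. If different multisets of atoms always have different sums, we are in the first case. Otherwise take a relation
$$a_1+\dots+a_r=a_{r+1}+\dots+a_k$$
between different multisets of atoms, with $k$ minimal. Both sides are nonempty, so $k\ge3$.

Choose an atom $a$ with different multiplicities on the two sides. Put $\mu_i=1$ if $a_i=a$ and $i\le r$, put $\mu_i=-1$ if $a_i=a$ and $i>r$, and put $\mu_i=0$ otherwise. Then $\mu=\sum\mu_i$ is a nonzero integer. If a proper subset of the positions also gives a relation, its two multisets are equal by minimality, so its $\mu_i$ add up to $0$.

Given a triple system, use its first two classes as terminals of types $1$ and $2$. Use a copy of the third class for each type $3,\dots,k$. For each triple add a hub adjacent to its $k$ terminals, and truncate the graph distance at $M=4$. A terminal of type $i$ has weight $a_i$ in $A$ if $i\le r$, and in $B$ otherwise. A perfect matching gives a sequence of moves of cost $S=q\sum|a_i|$.

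Conversely, take a sequence of nonzero moves of cost $S+\xi$, rerouted as in lemma 2. At a terminal of type $i\le r$, the outgoing moves alone have total norm at least $|a_i|$, because incoming moves never lower the norm. If all moves at this terminal have total norm exactly $|a_i|$, then none is incoming and, as $a_i$ is an atom, there is a single move, which carries $a_i$. The case $i>r$ follows by reversing time.

By finiteness, there is a constant $\varepsilon>0$ such that any larger total is at least $|a_i|+\varepsilon$, and every nonzero weight has norm at least $\varepsilon$. Call a vertex bad if it is a terminal with such a larger total, or if it exchanges weight with $*$. As in lemma 2, at most $\xi/\varepsilon$ vertices are bad.

Call a hub clean if neither it nor any neighbour is bad. At all times, the sum received by a hub equals its current weight plus the sum it has sent. A hub ends empty, so the terminals that use a clean hub give a relation. Either all $k$ of them use it, or their $\mu_i$ add up to $0$.

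All but $3k\xi/\varepsilon$ terminals make their single move with a clean hub, and the $\mu_i$ of all terminals add up to $q\mu$. Hence at least $q-3k\xi/\varepsilon$ clean hubs are used by all their terminals. Their triples are disjoint, and theorem 2(1) finishes the proof. □

## 8 Applications

### 8.1 Real weights with economy of scale

**Corollary 1.** *Let $c:[0,\infty)\to[0,\infty)$ be nondecreasing and subadditive, and let it vanish exactly at $0$. Let moving a real weight $t$ cost $c(|t|)$ per unit distance. If $c$ is linear, the flow distance is a multiple of the netflow distance. Otherwise both hardness statements of theorem 4 hold, even for two sets with positive weights and equal total weight.*

PROOF: The group $\mathbb R$ with norm $c(|t|)$ is discrete if $c(0+)>0$ and has the usual topology otherwise. So it is locally compact. It is divisible, and hence has no summand $\mathbb Z$ or $\mathbb Z_2$. If it is split, it is therefore a normed space. Then $c(nt)=nc(t)$ for all positive integers $n$, and $c$ is linear by monotonicity.

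In the reductions the total charge is $0$. Put the positive charges in $A$ and the negatives of the others in $B$. □

In particular, branched transport in the plane is NP-hard for every fixed exponent $0<\alpha<1$. Branch points outside the square do not help, since projecting onto the square increases no length.

### 8.2 Points of several kinds and cyclic weights

In a split group, every nonzero element of finite order has order two. If $\mathbb Z^k$ is split, it has exactly $2k$ atoms. Under the $\ell_p$ norm with $p>1$ and $k\ge2$ it has more, because every nonzero vector of norm less than $2$ is an atom. These observations give the following table, in which "hard" means that both parts of theorem 4 hold.

| Weights | Norm | Flow distance |
|---|---|---|
| $\mathbb R^k$ | any vector space norm | convex program |
| $\mathbb Z^k$ | $\ell_1$ | $k$ minimum cost flows |
| $\mathbb Z_2^k$ | weighted Hamming norm in some basis | $k$ matchings |
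| $\mathbb Z^k$, $k\ge2$ | $\ell_p$, $1<p\le\infty$ | hard |
| $\mathbb Z_2^k$ | any other norm | hard |
| $\mathbb Z_m$, $m\ge3$ | any norm | hard |
| $\mathbb R/\mathbb Z$ | any locally compact norm | hard |

## 9 Summary

We studied the largest translation invariant extension of a metric between points to point sets with weights in a normed group. For locally compact groups there are two cases. Split groups reduce to flows, matchings and convex programming. All others contain a rigid quadruple, which makes the metric NP-hard to approximate within some constant factor in general, and NP-hard to compute in the plane. For discrete positive monoids, weighted sums of matching metrics are the only tractable case unless P = NP.

The constant factors depend on the weights, and we have not determined their best values. The classification of groups that are not locally compact also remains open.
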